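# The Optimal Acceleration of Matching Pursuit in an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching Pursuit needs only gradients and linear optimization over a dictionary, whereas its guarantees are measured in an inner product. We determine how far it can be accelerated when that inner product is unknown. Suppose the dictionary lies in the unit ball and has directional width at least $w\in(0,1)$, and let $\beta=1+\frac2\pi\arcsin w$. We give a method with one gradient and one oracle call per iteration whose error on $L$-smooth convex objectives is $O(L\|x_0-x^\star\|^2/(w^2T^\beta))$. Under $\mu$-strong convexity, restarting it reduces the classical complexity $Q\log(1/\varepsilon)$, where $Q=L/(\mu w^2)$, to $O(Q^{1/\beta}\log(1/\varepsilon))$. We then prove lower bounds that match up to universal constants (for $Q\ge2$ in the strongly convex case). They hold for every deterministic algorithm that is not given the inner product, once the dimension exceeds a constant multiple of the number of oracle calls. They also hold, even when the inner product is known, for every method that moves in the span of its atoms and queries the oracle in the span of its gradients.

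## 1 Introduction

Let $\mathcal A\subset\mathbb R^n$ be a compact dictionary, and consider
$$\min_{x\in\operatorname{lin}(\mathcal A)} f(x).\tag{1}$$
After restricting to a subspace, we may take $\operatorname{lin}(\mathcal A)=\mathbb R^n$. The dictionary is accessed through a *linear oracle*, which returns a maximizer of $p^\top v$ over $v\in\mathcal A$.

Our assumptions refer to a norm $\|x\|=(x^\top Mx)^{1/2}$ and its dual $\|p\|_*=(p^\top M^{-1}p)^{1/2}$. We call the positive definite matrix $M$ the *metric*.

**Assumption 1 (Dictionary width).** Every $v\in\mathcal A$ satisfies $\|v\|\le1$, and for some $w\in(0,1)$,
$$\max_{v\in\mathcal A}p^\top v\ge w\|p\|_*\qquad\forall p\in\mathbb R^n.$$

**Assumption 2 (Smooth convex objective).** The function $f:\mathbb R^n\to\mathbb R$ is convex, has a minimizer $x^\star$ with value $f^\star$, and satisfies $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.

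**Assumption 3 (Strongly convex objective).** The function $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\in(0,L]$.

Under these assumptions, Matching Pursuit reduces the error by a factor $\varepsilon$ in $O(Q\log(1/\varepsilon))$ iterations [2, 3], where
$$Q:=\frac{L}{\mu w^2}.$$
Giang-Tran, Shafiee and Ho-Nguyen [1] recently obtained a linear rate governed by $Q$ without line search and without knowledge of $L$. Their framework leaves the search direction to an abstract subroutine, and their four subroutines all combine atoms returned by the oracle. This suggests asking how fast *any* way of combining these atoms can be.

The question is also one of adaptivity. The constants $L$, $\mu$ and $w$ depend on the metric, and the metric that best conditions a problem is seldom known. With exact line search, Matching Pursuit never uses it. Nesterov's method does use it, to turn a gradient into a direction. One would like to know whether the linear oracle can take over this role.

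We show that it can do so in part, and that the exact amount is given by
$$\beta:=1+\frac2\pi\arcsin w\in(1,2).\tag{2}$$
Our contributions are the following.

⋄ We propose a method that applies momentum of fractional order both before and after the oracle call. It never uses the metric. Under Assumptions 1 and 2, its error after $T$ iterations is $O(L\|x_0-x^\star\|^2/(w^2T^\beta))$. No bound on the level sets is needed.

⋄ If Assumption 3 also holds, restarts give the complexity $O(Q^{1/\beta}\log(1/\varepsilon))$. For instance, $Q$ is replaced by $Q^{3/4}$ when $w=1/2$. A version that knows none of $M,L,\mu,w$ loses only logarithmic factors.

⋄ We prove matching lower bounds, in dimension linear in the number of oracle calls. They cover all deterministic algorithms that are not given the metric. They also cover all *span methods*, a class that includes the four variants in [1], orthogonal Matching Pursuit and their momentum versions.

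The restriction in the last item is necessary. An algorithm that is given $M$ can run Nesterov's method on $\mathbb R^n$ and expand the result in the dictionary afterwards. The lower bounds are worst-case over dictionaries, and make no claim about a particular one such as the coordinate vectors.

### 1.1 Related Works

**Matching Pursuit.** The method is due to Mallat and Zhang [4]. Rates in terms of the directional width appear in [2], with backtracking in [3] and with auto-conditioned stepsizes in [1]. Klusowski and Siegel [5] found the sharp exponent of classical least-squares Matching Pursuit when the atomic norm of the target is bounded and no width is assumed.

**Acceleration with a Linear Oracle.** The accelerated Matching Pursuit of [6] and the semi-greedy coordinate method of [7] build their momentum from randomly sampled atoms, and their constants depend on the dimension. Conditional gradient sliding [8] and its line-search-free version [9] solve Euclidean proximal subproblems, so they use the metric. The affine-invariant method of [10] requires a prox function. On strongly convex sets the linear oracle itself supplies one [11], but Assumption 1 provides no such curvature. To our knowledge, no method that avoids the metric was known to have a dimension-free rate of better order than $1/T$, or a better exponent of $Q$, under our assumptions alone.

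**Lower Bounds.** The $\Omega(1/T)$ bounds of Jaggi [12] and Lan [13] are sparsity bounds on a simplex whose width vanishes as $T$ grows. Recent bounds treat constrained problems over strongly convex or smooth sets [14, 15]. Our bounds keep the width fixed, and they limit the number of gradients even when oracle calls are plentiful.

**Origin of the Techniques.** The passage from a regret bound with prediction to an accelerated rate follows [16, 17]. Frequency-domain analysis of gradient methods with relative errors appears in [18, 19], and the constant phase of a fractional integrator was exploited by Bode [20]. Bounding polynomial iterations on complex spectra by potential theory is classical [21] and was applied to games in [22]. In that language, $1/\beta$ is the usual corner exponent of a sector of half-angle $\arccos w$. The ingredients we add are the symmetric placement of the two filters, a dictionary whose exact oracle imitates a rotation, and an adversary that hides the metric.

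### 1.2 Notation and Outline

We write $[T]=\{0,\dots,T\}$. The Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$ is $|\cdot|$. An integral without a stated measure is an average over the unit circle. For $r\in[0,1)$ and $|z|=1$, the polar form $1-rz=me^{i\phi}$ satisfies
$$1-r\le m\le1+r,\qquad|\phi|<\frac\pi2,\qquad2m\cos\phi=m^2+1-r^2.\tag{3}$$
The last identity holds because both sides equal $2-2r\operatorname{Re}z$.

Section 2 presents the method and its key inequality. Section 3 derives the rates, and Section 4 proves the lower bounds.

## 2 Proposed Framework

Fix a horizon $T\ge1$ and an order $a\in[0,\frac12)$. Let $r=1-1/T$, and define weights by $\sum_{j\ge0}k_jz^j=(1-rz)^{-a}$. Explicitly,
$$k_0=1,\qquad k_j=r\,\frac{j-1+a}{j}\,k_{j-1},$$
so that $0\le k_j\le r^j$. The method filters the gradients with these weights, calls a subroutine, and filters the answers with the same weights.

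> **Algorithm 1** (Fractional momentum).
> **Input:** $x_0$, horizon $T$, order $a$, stepsize $\eta>0$. **Initialize:** $y_0=y_{-1}=0$.
>
> For $t=1,\dots,T$:
> 1. $\tilde y_t\gets2ry_{t-1}-r^2y_{t-2}$
> 2. $x_t\gets\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}(x_0+\eta\tilde y_t)$
> 3. $u_t\gets-t\nabla f(x_t)$ and $p_t\gets\sum_{j=1}^tk_{t-j}u_j$
> 4. $q_t\gets\texttt{subrout}(p_t)$ and $y_t\gets\sum_{j=1}^tk_{t-j}q_j$
>
> **Return** $x_T$.

> **Algorithm 2** (Matching Pursuit subroutine).
> Given $p$, choose $v\in\arg\max_{v\in\mathcal A}p^\top v$ and return $q=(p^\top v)\,v$.

With this subroutine, $x_t-x_0$ is a combination of at most $t-1$ atoms. As written, the method stores $O(T)$ vectors. The analysis uses one property of the subroutine.

**Condition 1 (Subroutine alignment).** The output $q$ for the input $p$ satisfies
$$2p^\top q\ge\|q\|^2+w^2\|p\|_*^2.$$

**Lemma 1.** *Under Assumption 1, Algorithm 2 satisfies Condition 1. The same holds if $v$ is any atom with $p^\top v\ge w\|p\|_*$.*

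*Proof.* We have $p^\top q=(p^\top v)^2$. This number is at least $w^2\|p\|_*^2$, and it is at least $\|q\|^2$ because $\|v\|\le1$. ∎

Algorithm 1 is covariant under linear changes of variables. Multiply $x_t,q_t,y_t,\tilde y_t$ by $M^{1/2}$, multiply $u_t,p_t$ by $M^{-1/2}$, and replace $f$ by $f\circ M^{-1/2}$. The recursions keep their form and both norms become Euclidean. We may therefore take $M=I$ in the proofs of all upper bounds.

The next lemma explains the exponent. In the product of $u$ and $y$, the amplitudes of the two filters cancel, and only a phase shift smaller than $\pi a$ remains. The oracle adds an angle of at most $\arccos w$. These two angles sum to $\pi/2$ exactly when $1+2a=\beta$.

**Lemma 2.** *Let $M=I$ and $0\le a\le(\beta-1)/2$, and suppose Condition 1 holds. With $u_0=u_{T+1}=0$, the sequences of Algorithm 1 satisfy*
$$\sum_{t=1}^Tu_t^\top\tilde y_t\ \ge\ \frac{w^2T^{2a-1}}{4\pi}\Big|\sum_{t=1}^Tu_t\Big|^2-6\sum_{t=1}^{T+1}|u_t-ru_{t-1}|^2.\tag{4}$$

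*Proof.* For $t>T$, put $u_t=0$ and $q_t=p_t$, and continue the linear recursions for $p_t,y_t,\tilde y_t$. Condition 1 then holds for every $t$, and all these sequences decay geometrically. Write $\hat u(z)=\sum_{t\ge1}u_tz^t$, and similarly for the others. By Parseval's identity, summing Condition 1 gives
$$\int\big(|\hat q|^2-2\operatorname{Re}\hat p^*\hat q+w^2|\hat p|^2\big)\le0.\tag{5}$$
In the notation of (3),
$$\hat u=m^ae^{ia\phi}\hat p,\qquad\hat y=m^{-a}e^{-ia\phi}\hat q,\qquad\hat u^*\hat y=e^{-i\psi}\hat p^*\hat q,\quad\text{where }\psi:=2a\phi.$$

*Step 1: the phase margin.* Let $\gamma=\arcsin w$, $c=\cos\gamma\in(0,1)$ and $\tau=2|\phi|/\pi$. Since $a\le\gamma/\pi$, we have $|\psi|\le\tau\gamma$. Concavity of the cosine on $[0,\pi/2]$ gives $\cos\psi-c\ge(1-\tau)(1-c)$. Moreover, $1-\tau\ge\frac2\pi\cos\phi$ and $1-c\ge w^2/2$. By (3),
$$\cos\psi-c\ge\frac{w^2}{\pi}\cos\phi=\frac{w^2}{2\pi}\Big(m+\frac{1-r^2}m\Big).\tag{6}$$

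*Step 2: completing the square.* On the circle, define $\xi=1-ce^{i\psi}$ and $b=\hat q-\xi\hat p$. Then
$$|\xi|^2=w^2-2c(\cos\psi-c)\le w^2,$$
so $|\hat q|\le|b|+w|\hat p|$. Expanding $|b|^2$ gives
$$|b|^2=\big(|\hat q|^2-2\operatorname{Re}\hat p^*\hat q+w^2|\hat p|^2\big)+2c\operatorname{Re}\hat u^*\hat y-2c(\cos\psi-c)|\hat p|^2.$$
Integrate and divide by $2c$. Using (5), (6) and $c\le1$, we obtain
$$\sum_tu_t^\top y_t\ge\frac12\int|b|^2+\frac{w^2}{2\pi}\int\Big(m+\frac{1-r^2}m\Big)|\hat p|^2.\tag{7}$$

*Step 3: the prediction error.* The transform of $y-\tilde y$ is $(1-rz)^2\hat y$. Since $m\le2$ and $0\le a\le\frac12$, we have $m^{1-a}\le\sqrt{2m}\le2$. By Young's inequality,
$$\begin{aligned}|\hat u^*(1-rz)^2\hat y|&\le m|\hat u|\,m^{1-a}|\hat q|\le m|\hat u|\big(2|b|+\sqrt{2m}\,w|\hat p|\big)\\&\le\frac12|b|^2+\frac{w^2}{2\pi}m|\hat p|^2+(2+\pi)m^2|\hat u|^2.\end{aligned}$$
Also, $\int m^2|\hat u|^2=\sum_t|u_t-ru_{t-1}|^2$. Integrating and subtracting from (7) yields
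$$\sum_tu_t^\top\tilde y_t\ge\frac{w^2}{2\pi}\int\frac{1-r^2}m|\hat p|^2-6\sum_{t=1}^{T+1}|u_t-ru_{t-1}|^2.\tag{8}$$

*Step 4: the low frequencies.* Let $s_0=0$ and $s_t=rs_{t-1}+u_t$. Then $|\hat p|=m^{1-a}|\hat s|$, and $s_t=r^{t-T}s_T$ for $t\ge T$. Since $m\ge1/T$ and $1-r^2\ge1/T$,
$$\int\frac{1-r^2}m|\hat p|^2\ge T^{2a-1}(1-r^2)\sum_{t\ge1}|s_t|^2\ge T^{2a-1}\Big(|s_T|^2+\frac1T\sum_{t=1}^{T-1}|s_t|^2\Big).$$
On the other hand, $\sum_{t=1}^Tu_t=s_T+\frac1T\sum_{t=1}^{T-1}s_t$. By Cauchy–Schwarz, the last bracket is at least $\frac12|\sum_tu_t|^2$. Substituting in (8) proves (4). ∎

## 3 General Convergence Guarantees

The results of this section hold for every subroutine that satisfies Condition 1. By Lemma 1, they apply to Algorithm 2 under Assumption 1.

### 3.1 Convex settings

**Theorem 1.** *Suppose Assumption 2 and Condition 1 hold. If $0\le a\le(\beta-1)/2$ and $0<\eta\le1/(48L)$, then the output of Algorithm 1 satisfies*
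$$f(x_T)-f^\star\le\frac{4\pi\|x_0-x^\star\|^2}{\eta\,w^2\,T^{1+2a}}.$$
*For the largest admissible $a$ and $\eta$, the right-hand side is $192\pi L\|x_0-x^\star\|^2/(w^2T^\beta)$.*

*Proof.* Take $M=I$. Write $g_t=\nabla f(x_t)$, $\Delta_t=f(x_t)-f^\star$ and $\Gamma_t=t(t+1)/2$. Every convex $L$-smooth function on $\mathbb R^n$ satisfies [23, Theorem 2.1.5]
$$f(x)-f(y)\le\nabla f(x)^\top(x-y)-\frac1{2L}|\nabla f(x)-\nabla f(y)|^2.\tag{9}$$
Apply (9) to $(x_t,x_{t-1})$ with weight $\Gamma_{t-1}$, and to $(x_t,x^\star)$ with weight $t$. Line 2 of the algorithm says that $\Gamma_{t-1}(x_t-x_{t-1})+tx_t=t(x_0+\eta\tilde y_t)$. Hence
$$\Gamma_t\Delta_t-\Gamma_{t-1}\Delta_{t-1}\le u_t^\top(x^\star-x_0)-\eta\,u_t^\top\tilde y_t-\frac{E_t}{2L},\tag{10}$$
where $E_t:=\Gamma_{t-1}|g_t-g_{t-1}|^2+t|g_t|^2$.

We next bound the error term in (4). For $1\le t\le T$,
$$ru_{t-1}-u_t=r(t-1)(g_t-g_{t-1})+\Big(1+\frac{t-1}T\Big)g_t.$$
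Since $(t-1)^2\le2\Gamma_{t-1}$ and $(1+\frac{t-1}T)^2\le2t$, it follows that $|u_t-ru_{t-1}|^2\le4E_t$. Applying (9) to $(x^\star,x_T)$ gives $|g_T|^2\le2L\Delta_T$. So the term with $t=T+1$ is at most $T^2|g_T|^2\le4L\Gamma_T\Delta_T$.

Let $U=\sum_{t=1}^Tu_t$. Summing (10) and applying Lemma 2, we get
$$\Gamma_T\Delta_T\le|U|\,|x_0-x^\star|-\frac{\eta w^2T^{2a-1}}{4\pi}|U|^2+\Big(24\eta-\frac1{2L}\Big)\sum_{t=1}^TE_t+24\eta L\,\Gamma_T\Delta_T.$$
Because $\eta\le1/(48L)$, the third term is nonpositive and the fourth is at most $\Gamma_T\Delta_T/2$. Maximizing the first two terms over $|U|$ gives
$$\frac12\Gamma_T\Delta_T\le\frac{\pi|x_0-x^\star|^2}{\eta w^2T^{2a-1}}.$$
The claim follows from $\Gamma_T\ge T^2/2$. ∎

### 3.2 Strongly convex settings

For $\varepsilon\in(0,\frac12]$, call $x$ an *$\varepsilon$-solution* if $f(x)-f^\star\le\varepsilon(f(x_0)-f^\star)$. A *restart* runs Algorithm 1 afresh from the previous output.

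**Corollary 1.** *Suppose Assumptions 2 and 3 and Condition 1 hold. Take $a=(\beta-1)/2$, $\eta=1/(48L)$ and $T=\lceil(2500Q)^{1/\beta}\rceil$. Then restarts produce an $\varepsilon$-solution within $T\lceil\log_2(1/\varepsilon)\rceil$ iterations.*

*Proof.* Strong convexity gives $\|x_0-x^\star\|^2\le2(f(x_0)-f^\star)/\mu$. By Theorem 1, one run multiplies the error by at most
$$\frac{8\pi}{\eta\mu w^2T^{1+2a}}.\tag{11}$$
For the stated parameters this equals $384\pi Q/T^\beta\le\frac12$. ∎

The remaining constants can be removed by a grid of restart schedules, in the manner of [24]. Fix any $\eta_0>0$. In round $j=1,2,\dots$, consider all integer triples $(i,l,s)$ with $i\ge1$ and $0\le l<i$. For each triple, start at $x_0$ and perform
$$\Big\lfloor\frac{2^{j-i}}{i^3(1+s^2)}\Big\rfloor$$
consecutive runs with $T=2^i$, $a=l/(2i)$ and $\eta=2^s\eta_0$. Only finitely many triples receive a run. Keep the output with the smallest objective value.

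**Corollary 2.** *Suppose Assumptions 2 and 3 and Condition 1 hold. This procedure, which uses none of $M,L,\mu,w$, finds an $\varepsilon$-solution within*
$$O\Big(Q^{1/\beta}\log(1/\varepsilon)\cdot\log^3(2Q)\big(1+\log^2(L\eta_0)\big)\Big)$$
*iterations.*

*Proof.* Round $j$ costs at most $2^j\sum_ii^{-2}\sum_s(1+s^2)^{-1}=O(2^j)$ iterations. Let $i$ be the least integer with $2^{i\beta}\ge10^4Q$, and let $l=\lfloor(\beta-1)i\rfloor$. Choose $s$ so that $1/(96L)<\eta\le1/(48L)$.

For this triple, $a\le(\beta-1)/2$ and $T^{1+2a}=2^{i+l}\ge T^\beta/2$. The factor (11) is therefore at most $1536\pi Q/T^\beta\le\frac12$. The triple yields an $\varepsilon$-solution as soon as $2^j\ge2^ii^3(1+s^2)\lceil\log_2(1/\varepsilon)\rceil$. Finally, $2^i=O(Q^{1/\beta})$ and $|s|=O(1+|\log(L\eta_0)|)$. ∎

## 4 Limits of Acceleration

Throughout this section, fix $w\in(0,1)$, $0<\mu\le L$, $R>0$ and $T\ge1$. All methods start at $x_0=0$, and queries to the linear oracle are nonzero. Define
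$$\rho:=\frac{Q^{1/\beta}-1}{Q^{1/\beta}+1}\in(0,1).$$

### 4.1 Limits for Span Methods

**Definition 1.** A *span method* is one in which every point, including the output, lies in the span of the atoms returned so far, and every oracle query lies in the span of the gradients computed so far.

The coefficients are unrestricted. They may be random, or may be chosen with full knowledge of $f$, $\mathcal A$ and $M$. Thus line searches, away and pairwise steps, and exact minimization over the active atoms are all allowed. Algorithm 1 with Algorithm 2 is a span method, with or without restarts.

**Theorem 2.** *Let $n\ge4T+6$. There are a finite symmetric dictionary and a quadratic $f$ that satisfy Assumptions 1–3 with $M=I$ and $\|x^\star\|=R$, and have the following property. If a span method makes at most $T$ gradient calls, or at most $T$ calls to the linear oracle, then its output $x$ satisfies*
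$$f(x)-f^\star\ge\rho^{2T}\big(f(0)-f^\star\big).\tag{12}$$
*This holds however the oracle breaks ties.*

As $w\to1$, the factor $\rho$ tends to the classical $(\sqrt{L/\mu}-1)/(\sqrt{L/\mu}+1)$. The proof uses two lemmas. The first finds a complex spectrum on which polynomials converge slowly.

**Lemma 3.** *There are $J\le2T+3$ weights $\omega_j>0$ summing to one, numbers $\lambda_j\in[\mu,L]$, and complex numbers $\theta_j$ with $|1-\theta_j|^2<1-w^2$, such that*
$$\sum_{j=1}^J\omega_j|P(\lambda_j\theta_j)|^2\ge\rho^{2T}$$
*for every polynomial $P$ of degree at most $T$ with $P(0)=1$.*

*Proof.* Using the principal branch, define
$$\zeta(z)=(1-\rho/z)(1-\rho z)^{\beta-1}.$$
For $k\in[T]$, the function $z^T\zeta(z)^k$ extends analytically to a neighborhood of the closed unit disc. Also, $\zeta(\rho)=0$. By Poisson's formula, the vector $(\rho^T,0,\dots,0)$ is an average of the vectors $(z^T\zeta(z)^k)_{k\in[T]}$ over $|z|=1$, with respect to a probability measure.

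These vectors form a compact subset of $\mathbb C^{T+1}\cong\mathbb R^{2T+2}$. Carathéodory's theorem replaces the measure by at most $2T+3$ points $z_j$ with positive weights $\omega_j$. For every $P$ as in the statement, Cauchy–Schwarz gives
$$\sum_j\omega_j|P(\zeta(z_j))|^2\ge\Big|\sum_j\omega_jz_j^TP(\zeta(z_j))\Big|^2=\rho^{2T}.\tag{13}$$

It remains to factor $\zeta(z)$ for $|z|=1$. Write $1-\rho z=me^{i\phi}$. Then $\zeta(z)=m^\beta e^{-i(2-\beta)\phi}$. Put $c=\cos((2-\beta)\phi)$. Since $(2-\beta)\pi/2=\arccos w$, we have $c>w$. Since $c\ge\cos\phi$, relation (3) with $r=\rho$ gives
$$mc\ge1-\rho,\qquad m/c\le1+\rho.\tag{14}$$
Consider the intervals
$$I_1=\Big[\frac{m^\beta}c,\ \frac{m^\beta c}{w^2}\Big],\qquad I_2=\Big[\frac{(1-\rho)^\beta}{w^2},\ (1+\rho)^\beta\Big].$$
The first is nonempty because $c>w$. The endpoints of the second have ratio $w^2Q=L/\mu\ge1$. By (14) and $1-\rho\le m\le1+\rho$, we have $\min I_1\le\max I_2$ and $\max I_1\ge\min I_2$. So there is a point $\ell\in I_1\cap I_2$.

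Let $\theta=\zeta(z)/\ell$. Then $|\theta|\in[w^2/c,\,c]$, and
$$|1-\theta|^2-(1-w^2)=|\theta|^2-2c|\theta|+w^2.$$
The right-hand side is convex in $|\theta|$. It is negative at both $w^2/c$ and $c$, because $c>w$. Hence $|1-\theta|^2<1-w^2$.

Finally, let $\sigma=L/(1+\rho)^\beta$ and $\lambda=\sigma\ell$. Then $\lambda\in[\mu,L]$ and $\lambda\theta=\sigma\zeta(z)$. Make this choice at each $z_j$, and apply (13) to the polynomial $P(\sigma\,\cdot)$. ∎

A rotation is not the linear oracle of any dictionary. The next lemma shows that an exact oracle can still be confined to the subspaces that a rotation would generate.

**Lemma 4.** *Let $n\ge4T+6$. There are a finite symmetric dictionary containing the origin and a quadratic $f$, satisfying Assumptions 1–3 with $M=I$ and $\|x^\star\|=R$, and increasing chains of subspaces $(V_t)_{t\in[T+1]}$ and $(G_t)_{t\in[T+1]}$, such that the following hold for all $t\in[T]$.*

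1. *$V_0=G_0=Z$, where $\dim Z\ge n-4T-6$.*
2. *If $x\in V_t$, then $\nabla f(x)\in G_{t+1}$.*
3. *The pairing $(p,v)\mapsto p^\top v$ on $G_t\times V_t$ is nondegenerate.*
4. *If $0\ne p\in G_t$, then every maximizer of $p^\top v$ over $\mathcal A$ lies in $V_t$.*
5. *Every $x\in V_T$ satisfies (12).*

*Proof. The objective.* Take the data of Lemma 3 and identify $\mathbb R^n$ isometrically with $\mathbb C^J\oplus Z$. Define the real-linear maps
$$H=\operatorname{diag}(\lambda_j)\oplus\mu I,\qquad W=\operatorname{diag}(\theta_j)\oplus I.$$
Let $x^\star\in\mathbb C^J$ have norm $R$ and coordinates proportional to $\sqrt{\omega_j/\lambda_j}$. Put $f(x)=\frac12(x-x^\star)^\top H(x-x^\star)$. Assumptions 2 and 3 hold. For $t\in[T]$, set
$$G_t=Z\oplus\operatorname{span}_{\mathbb R}\{(HW)^kHx^\star:0\le k<t\},\qquad V_t=WG_t,$$
and let $G_{T+1}=V_{T+1}=\mathbb R^n$. Property 1 is clear, and property 2 follows from $\nabla f(x)=Hx-Hx^\star$.

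If $x\in V_T$, its coordinates in $\mathbb C^J$ satisfy $x^\star_j-x_j=P(\lambda_j\theta_j)x^\star_j$ for a polynomial $P$ of degree at most $T$ with $P(0)=1$. The component in $Z$ only increases $f$. Thus $f(x)\ge f(0)\sum_j\omega_j|P(\lambda_j\theta_j)|^2$. Since $f^\star=0$, Lemma 3 gives property 5.

*The angle between the chains.* There are finitely many $\theta_j$, so some $w_0\in(w,1)$ satisfies $|p-Wp|^2\le(1-w_0^2)|p|^2$ for all $p$. In particular, $W$ is invertible, and
$$2p^\top Wp\ge|Wp|^2+w_0^2|p|^2\ge2w_0|p|\,|Wp|.$$
Let $\Pi_t$ be the orthogonal projection onto $G_t$. Each $v\in V_t$ equals $Wp$ for some $p\in G_t$, and $p^\top v=p^\top\Pi_tv$. Therefore
$$|\Pi_tv|\ge w_0|v|\qquad\forall v\in V_t,\ t\in[T+1].\tag{15}$$
Since $\dim V_t=\dim G_t$, the map $\Pi_t:V_t\to G_t$ is a bijection. This is property 3.

*The dictionary.* Choose $w_0>w_1>\dots>w_{T+2}=w$. For $t\in[T+1]$, let
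$$\mathcal B_t=\{v\in V_t:|\Pi_tv|\le w_t\}.$$
By (15), this set lies in the unit ball. By the bijection, $\max_{v\in\mathcal B_t}p^\top v=w_t|p|$ for $p\in G_t$.

Let $\mathcal A_t\subseteq\mathcal B_t$ be a finite symmetric net that contains $0$ and has mesh smaller than $w_t-w_{t+1}$. Then
$$\max_{v\in\mathcal A_t}p^\top v>w_{t+1}|p|\qquad\forall p\in G_t\setminus\{0\}.\tag{16}$$
Set $\mathcal A=\bigcup_{t\in[T+1]}\mathcal A_t$. The case $t=T+1$ of (16) gives Assumption 1.

Now let $0\ne p\in G_t$, and let $v\in\mathcal A_s$ with $s>t$. Since $p\in G_s$,
$$p^\top v=p^\top\Pi_sv\le w_s|p|\le w_{t+1}|p|.$$
By (16), $v$ is not a maximizer. So every maximizer lies in $\bigcup_{s\le t}\mathcal A_s\subseteq V_t$, which is property 4. ∎

*Proof of Theorem 2.* Use the instance of Lemma 4.

Suppose first that the method makes at most $T$ gradient calls. If the gradients computed so far lie in $G_t$, then all atoms returned so far lie in $V_t$ by property 4. The next gradient then lies in $G_{t+1}$ by property 2. By induction, all atoms lie in $V_T$.

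Suppose instead that it makes at most $T$ oracle calls. If the first $t<T$ atoms lie in $V_t$, then all gradients computed before the next oracle call lie in $G_{t+1}$. The next atom then lies in $V_{t+1}$. Again all atoms lie in $V_T$.

In both cases the output lies in $V_T$, and property 5 applies. ∎

Taking $R<w$ places $x^\star$ in the interior of $\operatorname{conv}(\mathcal A)$. Theorem 2 therefore also applies to the standard, away-step, pairwise and fully corrective Frank-Wolfe methods over $\operatorname{conv}(\mathcal A)$, started at the atom $0$.

### 4.2 Limits for Arbitrary Deterministic Algorithms

We now drop the span restriction. An algorithm is given $n,w,L,\mu,R$, but not $M$. It may request $(f(x),\nabla f(x))$ at any point, query the linear oracle in any nonzero direction, and output any point of $\mathbb R^n$.

**Theorem 3.** *Consider a deterministic algorithm of this kind that makes at most $T$ first-order calls and at most $N$ calls to the linear oracle. Let $n\ge6T+2N+7$. There are a metric, a finite symmetric dictionary with a tie-breaking rule, and a quadratic $f$, satisfying Assumptions 1–3 with $\|x^\star\|=R$, on which the output satisfies (12).*

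*Proof.* Take $(f,\mathcal A)$ from Lemma 4 and fix a tie-breaking rule for its oracle. Each invertible matrix $\Phi$ defines an instance with objective $f\circ\Phi$, dictionary $\Phi^{-1}\mathcal A$ and metric $\Phi^\top\Phi$. Its gradient at $x$ is $\Phi^\top\nabla f(\Phi x)$. Its oracle answers $p$ by $\Phi^{-1}v$, where $v$ is the original answer to $\Phi^{-\top}p$. All these instances have the same constants $w,L,\mu,R$. We choose $\Phi$ as the algorithm runs, starting from $\Phi=I$.

Let $X$ be the span of the points queried and the atoms returned so far. Let $Y$ be the span of the directions queried and the gradients returned so far. Each has dimension at most $T+N$, so property 1 gives
$$\dim X+\dim Y<\dim Z.\tag{17}$$
Say that an invertible $\Psi$ *agrees* with $\Phi$ if $\Psi=\Phi$ on $X$ and $\Psi^{-\top}=\Phi^{-\top}$ on $Y$. Replacing $\Phi$ by such a matrix changes none of the past answers. We maintain the following invariant after $t$ first-order calls:
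$$\Phi X\subseteq V_t,\qquad\Phi^{-\top}Y\subseteq G_t.\tag{18}$$

*Claim.* Under (18), for every $x\in\mathbb R^n$ some $\Psi$ agreeing with $\Phi$ has $\Psi x\in V_t$.

If $x\in X$, take $\Psi=\Phi$. Otherwise, property 3 provides $x'\in V_t$ with $x'-\Phi x\perp G_t$. By (17), $Z$ contains a vector that is orthogonal to $\Phi^{-\top}Y$ and lies outside $\Phi X$. Add this vector to $x'$ if $x'\in\Phi X$. We then have
$$x'\in V_t\setminus\Phi X,\qquad d:=x'-\Phi x\perp\Phi^{-\top}Y.$$
Neither $\Phi x$ nor $x'$ belongs to $\Phi X$. Since $(\Phi X)^\perp$ is not a union of two proper subspaces, it contains a vector $h$ with $h^\top\Phi x=1$ and $h^\top x'\ne0$. Set
$$\Psi=(I+dh^\top)\Phi.$$
This matrix is invertible, because $1+h^\top d=h^\top x'\ne0$. It coincides with $\Phi$ on $X$ and maps $x$ to $x'$. For $p\in Y$, the orthogonality of $d$ gives $\Psi^\top\Phi^{-\top}p=p$, that is, $\Psi^{-\top}p=\Phi^{-\top}p$. This proves the claim.

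The argument is symmetric under exchanging $(\Phi,X,V_t)$ with $(\Phi^{-\top},Y,G_t)$. So for every $p$, some $\Psi$ agreeing with $\Phi$ has $\Psi^{-\top}p\in G_t$.

Before answering an oracle query $p$, replace $\Phi$ so that $\Phi^{-\top}p\in G_t$. By property 4, (18) persists. Before answering a first-order query $x$, replace $\Phi$ so that $\Phi x\in V_t$. By property 2, (18) then holds with $t+1$ in place of $t$.

When the algorithm outputs $x$, replace $\Phi$ once more so that $\Phi x\in V_T$. The final instance is consistent with every answer given. The algorithm is deterministic, so it outputs $x$ on this instance. Property 5 completes the proof. ∎

**Corollary 3.** *Consider either a span method in the setting of Theorem 2, or a deterministic algorithm in the setting of Theorem 3.*

1. *If it returns an $\varepsilon$-solution on every instance satisfying Assumptions 1–3, then*
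$$T\ge\tfrac14\big(Q^{1/\beta}-1\big)\log(1/\varepsilon).$$
2. *On some instance satisfying Assumptions 1 and 2 with $\|x_0-x^\star\|=R$, its output satisfies*
$$f(x)-f^\star\ge\frac{LR^2}{110}\min\Big\{1,\ \frac1{w^2(T+1)^\beta}\Big\}.$$

*Proof.* The first claim follows from $\rho^{2T}\le\varepsilon$ and $\log(1/\rho)\le2/(Q^{1/\beta}-1)$.

For the second, choose $\mu=L\min\{1,\,w^{-2}(T+1)^{-\beta}\}$. Then $Q^{1/\beta}\ge T+1$, so $\rho^{2T}\ge(1+2/T)^{-2T}\ge e^{-4}$. Combine (12) with $f(0)-f^\star\ge\mu R^2/2$ and $2e^4<110$. ∎

The first bound matches Corollary 1 up to a universal constant whenever $Q\ge2$. The second matches the better of Theorem 1 and the trivial bound $f(x_0)-f^\star\le LR^2/2$.

These results also settle when the classical dependence on $Q$ can be improved in these models. Since $1-1/\beta\le\beta-1\le w$, we have $Q^{1/\beta}\ge Q^{1-w}$. If $Q\ge2$ and $w\log Q\le1$, the complexity $Q\log(1/\varepsilon)$ of ordinary Matching Pursuit is therefore already optimal up to a constant. For every fixed $w$ and growing $Q$, it is suboptimal by the polynomial factor $Q^{1-1/\beta}$.
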